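\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Finding a strict port-Hamiltonian form by one minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gillis and Sharma showed that a descriptor system $(E,A,B,C,D)$ has a strict port-Hamiltonian form exactly when it is admissible, extended strictly positive real, and satisfies $D+D^T\succ0$. Their proof quotes the strict positive real lemma for descriptor systems, which contains the difficulty. We give a short proof of the whole theorem, that lemma included. We minimize an explicit function of three matrices, and the required solution of the linear matrix inequalities is read off from the vanishing of the gradient. The argument
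(i)~uses no separation theorem, Riccati equation, spectral factorization or optimal control,
(ii)~treats singular and invertible $E$ by the same computation, and
(iii)~needs the condition $D+D^T\succ0$ only in its last step.
\end{abstract}

\section{Introduction}

We study linear time-invariant systems
\begin{equation}\label{eq:sys}
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with $E,A\in\R^{n,n}$, $B\in\R^{n,m}$, $C\in\R^{m,n}$ and $D\in\R^{m,m}$, and we write $\Sigma=(E,A,B,C,D)$. The matrix $E$ may be singular. No controllability or observability is assumed.

The main theorem of Gillis and Sharma~\cite[Theorem~6]{GilS18} states that three properties of $\Sigma$ are equivalent: being admissible and extended strictly positive real (ESPR) with $D+D^T\succ0$; the solvability of certain linear matrix inequalities (LMIs); and having a port-Hamiltonian (PH) form with positive definite cost matrix. Their algorithm for the nearest positive-real system is built on this equivalence. The one hard implication leads from the frequency condition to the LMIs. It is a version of the Kalman--Yakubovich--Popov (KYP) lemma, and it is quoted in~\cite{GilS18} from Zhang, Lam and Xu~\cite{ZhaLX02}, whose results are based on generalized algebraic Riccati equations and inequalities.

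For $E=I_n$ the KYP lemma has many proofs. The classical ones rely on spectral factorization or on linear quadratic optimal control; see~\cite{Wil71,Meg10}. The simplest that we know is the duality proof of Rantzer~\cite{Ran96}, which combines a separating hyperplane with a rank-one decomposition; see also~\cite{BalV03} and the recent conic treatment in~\cite{VlaMR26}. Singular $E$ requires further work. Descriptor versions with an additional matrix unknown, or with the inequality restricted to a subspace, are given in~\cite{Mas06} and~\cite{ReiRV15}, respectively. Their relation to PH systems is studied in~\cite{CheGH22,ChuM24}.

In this paper, we obtain a solution of the LMIs directly. For a large constant $\kappa$, we minimize
\[
\langle U,CV+DU\rangle+\frac{\kappa}{2}\|Y\|^2-\log\det V,
\qquad\text{where } Y=EV\Omega-AV-BU,
\]
over all real $V$, $U$, $\Omega$ with $\det V>0$ and $\Omega^T=-\Omega$. The frequency condition guarantees that a minimizer exists, and at a minimizer $X=\kappa YV^{-1}$ solves the LMIs. Two ideas are borrowed. Diagonalizing a normal matrix in order to pass to single frequencies comes from~\cite{Ran96}. The link between a logarithmic barrier and a skew-symmetric closed-loop matrix comes from work on the analytic center of the LMIs~\cite{GenNV99,BanMNV19}, where solvability is an assumption. We are not aware of an earlier proof of solvability along these lines.

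Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:key} contains the proof and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:compare} compares the argument with earlier ones.

\section{Notation and preliminaries}\label{sec:prelim}

For real matrices we put $\langle U,V\rangle=\operatorname{tr}(U^TV)$. The symbol $\|\cdot\|$ is the Frobenius norm of a matrix and the Euclidean norm of a vector, ${}^*$ is the conjugate transpose, and $j^2=-1$. The relations $M\succ0$ and $M\succeq0$ include the requirement that $M$ be Hermitian. The definitions below are those used in~\cite{GilS18}.

\subsection{Admissible systems}

The pair $(E,A)$ is \emph{regular} if $\det(sE-A)$ does not vanish identically. It then has a Weierstra\ss\ form~\cite{Gan59}
\[
E=T_1\diag(I,N_0)\,T_2,\qquad A=T_1\diag(A_0,I)\,T_2,
\]
with $T_1,T_2\in\C^{n,n}$ invertible and $N_0$ nilpotent; either block may be absent. The pair, and with it $\Sigma$, is \emph{admissible} if it is regular, has index at most one ($N_0=0$), and is asymptotically stable (all eigenvalues of $A_0$ have negative real part). We need two standard consequences of this definition.

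\begin{lemma}\label{lem:adm}
{\rm(a)} The pair $(E,A)$ is admissible if and only if $(sE-A)^{-1}$ exists and is bounded on the half plane $\real s\ge0$.

{\rm(b)} If $(E,A)$ is admissible and $X\in\R^{n,n}$ satisfies $E^TX=X^TE$ and $A^TX+X^TA\preceq0$, then $E^TX\succeq0$.
\end{lemma}

\begin{proof}
(a) Both conditions imply regularity, and for a regular pair
\[
T_2(sE-A)^{-1}T_1=\diag\big((sI-A_0)^{-1},\,-I-sN_0-s^2N_0^2-\cdots\big).
\]

(b) Given $x_0$, the function $x(t)=T_2^{-1}\diag(e^{tA_0},0)\,T_2x_0$ satisfies $E\dot x=Ax$ and $Ex(0)=Ex_0$, and tends to zero. The form $h(x)=x^*E^TXx=x^*X^TEx$ depends only on $Ex$, and $\frac{d}{dt}h(x)=x^*(A^TX+X^TA)x\le0$. Hence $h(x_0)=h(x(0))\ge0$.
\end{proof}

\subsection{Positive real systems}

The transfer function of a regular system is $G(s)=C(sE-A)^{-1}B+D$.

\begin{definition}
A regular system is \emph{ESPR} if $G$ has no pole with $\real s\ge0$ and $G(j\omega)+G(j\omega)^*\succ0$ for all $\omega\in[0,\infty]$, the value at $\infty$ being the limit.
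\end{definition}

The interval $[0,\infty]$ is compact and $G(-j\omega)=\overline{G(j\omega)}$. Hence for an ESPR system there is $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\real u^*G(j\omega)u\ge\gamma\|u\|^2\qquad\text{for all }\omega\in\R,\ u\in\C^m.
\end{equation}

\subsection{Port-Hamiltonian systems}

\begin{definition}
A \emph{PH-form} of $\Sigma$ is a representation
\begin{equation}\label{eq:ph}
A=(J-R)Q,\quad B=F-P,\quad C=(F+P)^TQ,\quad D=S+N
\end{equation}
by real matrices such that $J$ and $N$ are skew-symmetric, $Q$ is invertible, $E^TQ=Q^TE\succeq0$, and
\[
K=\mat{R&P\\P^T&S}\succeq0 .
\]
The matrix $K$ is the \emph{cost matrix}, and the form is \emph{strict} if $K\succ0$.
\end{definition}

\section{Key results for positive real systems}\label{sec:key}

For $X\in\R^{n,n}$, define the symmetric matrix
\[
W(X)=\mat{-A^TX-X^TA&C^T-X^TB\\ C-B^TX&D+D^T}.
\]
The LMIs of~\cite{GilS18,ZhaLX02} are
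\begin{equation}\label{eq:lmi}
W(X)\succ0\qquad\text{and}\qquad E^TX=X^TE\succeq0 .
\end{equation}
To $V\in\R^{n,n}$, $U\in\R^{m,n}$ and a skew-symmetric $\Omega\in\R^{n,n}$ we associate
\begin{equation}\label{eq:Y}
Y=EV\Omega-AV-BU .
\end{equation}
This is the amplitude of the residual that the oscillation $x=Ve^{t\Omega}$, $u=Ue^{t\Omega}$ leaves in the state equation of~\eqref{eq:sys}. The ESPR property will be used only through the following estimate.

\begin{lemma}\label{lem:coercive}
If $\Sigma$ is admissible and ESPR, then there are $\kappa,\varepsilon>0$ such that, for all $V$, $U$ and skew-symmetric $\Omega$,
\[
\langle U,CV+DU\rangle+\frac\kappa2\|Y\|^2\ \ge\ \varepsilon\big(\|V\|^2+\|U\|^2+\|Y\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Omega z=j\omega z$ with $\omega\in\R$, and put $v=Vz$, $u=Uz$, $r=Yz$. By~\eqref{eq:Y},
\[
v=(j\omega E-A)^{-1}(Bu+r),\qquad Cv+Du=G(j\omega)u+C(j\omega E-A)^{-1}r .
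\]
By Lemma~\ref{lem:adm}(a) and~\eqref{eq:gamma}, there is $\beta>0$, depending only on $\Sigma$, such that $\|v\|^2\le\beta(\|u\|^2+\|r\|^2)$ and
\[
\real u^*(Cv+Du)\ge\gamma\|u\|^2-\beta\|u\|\|r\|\ge\frac\gamma2\|u\|^2-\frac{\beta^2}{2\gamma}\|r\|^2 .
\]
With $\kappa=\gamma+\beta^2/\gamma$ and $\varepsilon=\gamma/(2+2\beta)$, we get
\[
\real u^*(Cv+Du)+\frac\kappa2\|r\|^2\ge\varepsilon\big(\|v\|^2+\|u\|^2+\|r\|^2\big).
\]
Now sum over an orthonormal basis of $\C^n$ consisting of eigenvectors $z$ of $\Omega$.
\end{proof}

The next theorem is the core of the proof. It assumes nothing about the sign of $D+D^T$.

\begin{theorem}\label{thm:core}
If $\Sigma$ is admissible and ESPR, then there are real matrices $X,V,U,Y$ and a number $\kappa>0$ such that $V$ is invertible, $E^TX=X^TE$, and
\begin{equation}\label{eq:congruence}
\mat{V&0\\U&I_m}^TW(X)\mat{V&0\\U&I_m}=\mat{I_n+\kappa Y^TY&0\\0&D+D^T}.
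\end{equation}
\end{theorem}

\begin{proof}
With $\kappa$ from Lemma~\ref{lem:coercive} and $Y$ from~\eqref{eq:Y}, consider
\[
f(V,U,\Omega)=\langle U,CV+DU\rangle+\frac\kappa2\|Y\|^2-\log\det V,
\qquad \det V>0,\quad\Omega^T=-\Omega .
\]

\emph{The minimum is attained.} The value of $f$ is a continuous function of the triple $(V,U,Y)$. Substituting $\Theta=V\Omega V^T$ shows that a triple with $\det V>0$ arises from some $\Omega$ if and only if
\[
(AV+BU+Y)V^T\in\{E\Theta:\ \Theta^T=-\Theta\}.
\]
This is a closed condition, because the set on the right is a linear subspace. By Lemma~\ref{lem:coercive} and $\log\det V\le n\|V\|$, the triples with $f\le c$ are bounded and satisfy $\det V\ge e^{-c}$. They therefore form a compact set for every $c$, and $f$ has a minimizer $(V,U,\Omega)$.

\emph{The gradient vanishes.} At this minimizer put $X=\kappa YV^{-1}$, so that $\kappa Y=XV$. The derivative with respect to $\Omega$ shows that $V^TE^TXV$ is orthogonal to all skew-symmetric matrices. Hence $E^TX=X^TE$. The derivatives with respect to $V$ and $U$ give
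\begin{align*}
C^TU-A^TXV-E^TXV\Omega&=V^{-T},\\
CV+(D+D^T)U-B^TXV&=0 .
\end{align*}
Since $E^TXV\Omega=X^TEV\Omega=X^T(AV+BU+Y)$, these two equations read
\[
W(X)\mat{V\\U}=\mat{V^{-T}+X^TY\\0}.
\]
As $V^TX^T=\kappa Y^T$, this yields the first block column of~\eqref{eq:congruence}. The upper right block follows by symmetry, and the lower right block is that of $W(X)$.
\end{proof}

We can now prove the theorem of Gillis and Sharma. The remaining steps are routine and known~\cite{ZhaLX02,GilS18,CheGH22}; we give them in full.

\begin{theorem}\label{thm:main}
For every system $\Sigma=(E,A,B,C,D)$, the following statements are equivalent.
\begin{enumerate}
\item $\Sigma$ is admissible and ESPR, and $D+D^T\succ0$.
\item The LMIs~\eqref{eq:lmi} have a solution $X\in\R^{n,n}$.
\item $\Sigma$ has a PH-form whose cost matrix is positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Take $X$ from Theorem~\ref{thm:core}. By~\eqref{eq:congruence}, $W(X)\succ0$. In particular $A^TX+X^TA\prec0$, so $E^TX\succeq0$ by Lemma~\ref{lem:adm}(b).

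\smallskip
$2\Rightarrow1$. Choose $c>0$ with $W(X)\succeq2cI$. The lower right block gives $D+D^T\succ0$. Let $\real s\ge0$, $x\in\C^n$, $u\in\C^m$ and $r=sEx-Ax-Bu$. Since $X^TE\succeq0$,
\begin{align*}
c\big(\|x\|^2+\|u\|^2\big)\le\frac12\mat{x\\u}^*W(X)\mat{x\\u}
&=\real u^*(Cx+Du)-\real x^*X^T(sEx-r)\\
&\le\real u^*(Cx+Du)+\|X\|\|x\|\|r\| .
\end{align*}
Taking $u=0$ gives $c\|x\|\le\|X\|\|(sE-A)x\|$, so $\Sigma$ is admissible by Lemma~\ref{lem:adm}(a). The rational function $G$ is then bounded on $\real s\ge0$, so it has no pole there and has a limit at infinity. Taking $s=j\omega$ and $x=(j\omega E-A)^{-1}Bu$ gives $r=0$ and hence $G(j\omega)+G(j\omega)^*\succeq2cI$, which persists in the limit. Thus $\Sigma$ is ESPR.

\smallskip
$2\Leftrightarrow3$. For invertible $Q$, the equations~\eqref{eq:ph} say that
\[
\mat{-AQ^{-1}&-B\\CQ^{-1}&D}=\mat{R&P\\P^T&S}+\mat{-J&-F\\F^T&N}.
\]
They have exactly one solution with $R,S$ symmetric and $J,N$ skew-symmetric, given by the symmetric and skew-symmetric parts of the left-hand side. For this solution,
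\begin{equation}\label{eq:WK}
W(Q)=2\diag(Q,I_m)^T\,K\,\diag(Q,I_m).
\end{equation}
Hence the strict PH-forms correspond to the invertible solutions $X=Q$ of~\eqref{eq:lmi}. Finally, every solution is invertible, because $A^TX+X^TA\prec0$.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:compare}

\subsection{Duality}

The simplest earlier route to the implication $1\Rightarrow2$ that we know applies the duality proof~\cite{Ran96,BalV03} to the dynamic part of the system. It has four steps.
\begin{itemize}
\item The system is reduced to one with $E=I$. The feed-through matrix of the reduced system is $G(\infty)$, whereas the LMIs contain $D$.
\item If the reduced LMI has no solution, a separation theorem provides a nonzero positive semidefinite dual matrix.
\item The dual matrix may be singular. A factorization lemma splits it into rank-one terms, each belonging to a finite frequency or to $\omega=\infty$, and this contradicts the frequency condition.
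\item The solution of the reduced LMI is extended to the algebraic variables. This is a second solvability problem: for $E=0$ it is the whole implication, and is an instance of the projection lemma~\cite{GahA94}.
\end{itemize}
In Section~\ref{sec:key}, these four steps are replaced by one estimate, the existence of a minimum on a compact set, and three derivatives. Of the rank-one decomposition, only the diagonalization of $\Omega$ remains. No factorization lemma is needed, since $\Omega$ is a variable from the start and the logarithm keeps $V$ invertible. The matrix $X$ is found at once, in the given coordinates. The Weierstra\ss\ form occurs only in Lemma~\ref{lem:adm}, to unpack the definition of admissibility, and the facts in that lemma are needed on the earlier route as well.

\subsection{The analytic center}

Let $E=I_n$, let the system be minimal, and suppose that~\eqref{eq:lmi} is solvable. The analytic center is the solution that maximizes $\det W(X)$. Its closed-loop matrix is similar to a skew-Hermitian matrix~\cite[Section~3.1]{BanMNV19}, which in our notation is the equation $Y=0$ with $V$ invertible. Theorem~\ref{thm:core} goes in the opposite direction, from $(V,U,\Omega)$ to $X$. We cannot impose $Y=0$, since for $E=I_n$, $A=-I_n$ and $B=0$ this forces $V=0$. We therefore use a quadratic penalty, as in Finsler's lemma, and the scaled residual plays its usual role of a Lagrange multiplier.

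\subsection{Semidefinite feed-through}

Chu and Mehrmann~\cite[Theorem~13]{ChuM24} proved, using condensed forms, that a completely controllable, completely observable, positive real system is PH if and only if $D+D^T\succeq0$. The identity~\eqref{eq:congruence} gives the same criterion for admissible ESPR systems, without controllability or observability.

\begin{corollary}
An admissible ESPR system has a PH-form if and only if $D+D^T\succeq0$.
\end{corollary}

\begin{proof}
In a PH-form, $D+D^T=2S\succeq0$. Conversely, let $D+D^T\succeq0$ and take $X$ from Theorem~\ref{thm:core}. The right-hand side of~\eqref{eq:congruence} dominates $\diag(I_n,0)$, so $W(X)\succeq\diag(V^{-T}V^{-1},0)$. Hence $A^TX+X^TA\prec0$. It follows that $X$ is invertible and, by Lemma~\ref{lem:adm}(b), that $E^TX\succeq0$. With $Q=X$, equation~\eqref{eq:WK} gives $K\succeq0$.
\end{proof}

\section{Conclusion and further research}

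We have proved the characterization of strict PH systems in~\cite{GilS18}, together with the positive real lemma behind it, by minimizing one function. The second half of the proof of Theorem~\ref{thm:core} uses only stationarity. So under statement~1 of Theorem~\ref{thm:main}, every stationary point of $f$ yields a strict PH-form. Whether this leads to a competitive first-order method for computing such forms remains to be tested.

\end{document}
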